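# Radon Transform Inversion with Missing Angles: the Exact Estimation Rate for Images with Regular Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An image which is $C^2$ away from a $C^2$ edge can be recovered with mean square error $O(L\,\varepsilon^{4/5})$, $L=\log(1/\varepsilon)$, when its Radon transform is observed at all angles in white noise of level $\varepsilon$. We show that a smaller error can be obtained from fewer data. Assume that the edge has bounded curvature and does not come close to itself. Let the projections be missing on an arbitrary known set of angles of measure at most $\alpha$, with $\alpha$ bounded away from $\pi$. We construct an estimator with mean square error
$$O\big((\varepsilon^2/L)^{2/5}+(\alpha/L)^3\big).$$
When the missing angles form an interval of length $\alpha$ and the curvature bound is not too small, this is the minimax risk up to a constant, uniformly in $\alpha$. For a fixed missing wedge the minimax risk is thus of order $L^{-3}$, while linear estimators cannot improve on $L^{-1}$. We also treat projections which are arbitrarily corrupted on a few unknown arcs of total length bounded away from $\pi/2$.

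## 1 Introduction

The measurements of X-ray and electron tomography are modelled by the Radon transform
$$Rf(\theta,t)=\int_{x\cdot e_\theta=t}f,\qquad e_\theta=(\cos\theta,\sin\theta),\quad \theta\in[0,\pi),\ t\in\mathbb R .$$
If every angle is available, recovering $f$ is a mildly ill-posed problem. In many instruments, however, some angles cannot be reached and some projections have to be discarded. A missing interval of angles makes the problem severely ill-posed [6,16]. Moreover, an edge whose normal lies in that interval leaves no singularity in the data [18].

In this paper we determine what the missing angles cost in the estimation of an image with edges. The answer holds uniformly from complete data to the classical limited-angle problem.

### 1.1 Historical Background and Motivation

Consider first the complete data $Y=Rf+\varepsilon W$, where $W$ is white noise and $f$ is $C^2$ away from a $C^2$ curve. Write $L=\log(1/\varepsilon)$. Donoho's wavelet–vaguelette method [7] gives a mean square error of about $\varepsilon^{2/3}$. Candès and Donoho [4] reached the exponent $4/5$ with curvelets, and proved the lower bound $c(\varepsilon^2/L)^{2/5}$. Colonna, Easley, Guo and Labate [5, Theorem 4.2] proved that shearlet thresholding has error
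$$O(L\,\varepsilon^{4/5}).\tag{1}$$
Related results are known for the three-dimensional X-ray transform [13] and for convex edges [11]. All of them use every angle. For limited angles, Frikel [10] identified the curvelet coefficients that are lost, and Bubba et al. [3] proposed to learn the lost shearlet coefficients from examples. These two works do not give minimax rates.

We improve (1) in both its hypothesis and its conclusion. Suppose that an arbitrary measurable set of angles, of measure at most $\alpha\le\alpha_0<\pi$, is missing. Theorem 4.2 gives an estimator with error
$$O\Big(\Big(\frac{\varepsilon^2}{L}\Big)^{2/5}+\Big(\frac{\alpha}{L}\Big)^{3}\Big).\tag{2}$$
The bound is uniform over edges along which a disc of radius $1/A$ can roll on both sides. Section 4 compares this condition with the one in [5].

Theorem 4.3 gives the matching lower bound for a missing interval, when $A$ exceeds an absolute constant. For such $A$ there are three consequences.

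- The full-data minimax rate survives the loss of every set of angles of measure $\alpha$ if and only if $\alpha=O(\varepsilon^{4/15}L^{13/15})$.
- Among missing sets of a given measure, an interval is the worst, up to a constant.
- For a fixed missing interval the minimax risk is of order $L^{-3}$. Every linear estimator has maximal risk at least $cL^{-1}$.

The method is as follows. Analytic continuation recovers the image at a resolution $h$ of order $\alpha/L$, provided that the noise permits this resolution. Blurring an edge at scale $h$ costs a squared error of order $h$, so we fit a pilot image with a sharp edge instead. We then correct the position of that edge by one linear step. The slowly varying part of the displacement is read from the low frequencies. Its oscillating part is read from lines that *cross* the edge, and these are available even where the tangent lines are not. The squared error that remains is of order $h^3$.

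Several ingredients have precedents. In one dimension, Eckhoff [9] and Batenkov [1] locate jumps far below the resolution of Fourier data by using the smoothness of the pieces. Our continuation lemma uses the Remez inequality in the manner of Kovrijkine [15], and its second case is the argument of Donoho and Stark [8]. The first term of the lower bound is due to [4].

Our estimator is not a thresholding rule. It uses the values of $A$, $\alpha$ and $\varepsilon$, and we make no claim about its computational cost.

### 1.2 Paper Organization

Section 2 introduces the sheared test functions. Section 3 shows how their coefficients are obtained from incomplete Radon data. Section 4 contains the estimator and the upper and lower bounds. Section 5 treats corrupted projections. The geometric estimates are proved in the Appendix.

Throughout, $\alpha_0\in(0,\pi)$ and $A$ are fixed. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on them, and $\varepsilon$ is smaller than a constant depending only on them.

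## 2 Sheared Test Functions

We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$, call the support of $\hat u$ the *spectrum* of $u$, and put
$$\|\Psi\|_*^2=\int_{\mathbb R^2}|\xi|\,|\hat\Psi(\xi)|^2d\xi .$$
For $0\le\alpha\le\alpha_0$, define the resolution
$$h=\max\big\{(\varepsilon^2/L)^{2/15},\ C_1\alpha/L\big\}.\tag{3}$$
The constant $C_1\ge1$ is fixed in Section 3.1. The rate (2) is of order $h^3$. Note that $h\ge\varepsilon^{0.27}$, and that $h\to0$ as $\varepsilon\to0$, uniformly in $\alpha$.

Let $\hat\psi_0$ be a smooth, even, nonnegative function on $\mathbb R$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $\varphi$ on $\mathbb R^2$ by $\hat\varphi(\xi)=\hat\psi_0(|\xi|)$. For a function $\psi$ on $\mathbb R^2$ write $\psi_h=h^{-2}\psi(\cdot/h)$, and set
$$Pu=\varphi_h*u .$$
The operator $P$ reproduces affine functions.

We need two more functions of one variable:
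$$\psi_1(v)=\psi_0(v)-\tfrac12\psi_0(v/2),\qquad \psi_2(v)=\frac{d^2}{dv^2}\,\frac{v^2\psi_0(v/2)}{2\psi_0(0)} .$$
The spectrum of $\psi_1$ lies in $\{1/2\le|\xi|\le2\}$, so all its moments vanish. The function $\psi_2$ is even, has spectrum in $[-1,1]$, and satisfies
$$\psi_2(0)=1,\qquad \int_0^\infty\psi_2(v)\,dv=\int_0^\infty v\,\psi_2(v)\,dv=0.\tag{4}$$

In any orthonormal coordinates $(x_1,x_2)$, define
$$\Psi_0(x)=h^{-1}\psi_0(x_1/h)\,\psi_2(x_2/h),\qquad 
\Psi_{\lambda,\ell,s}(x)=\lambda\,\psi_1\big(\lambda(x_1+sx_2)\big)\,\psi_2(x_2/\ell).$$
Like a shearlet, $\Psi_{\lambda,\ell,s}$ comes from one generator by an anisotropic dilation and a shear. We shall place it across the edge, and not along it. Its Fourier transform is $\ell\,\hat\psi_1(\xi_1/\lambda)\,\hat\psi_2(\ell(\xi_2-s\xi_1))$, so its spectrum lies in
$$\lambda/2\le|\xi_1|\le2\lambda,\qquad |\xi_2/\xi_1-s|\le 2/(\lambda\ell).\tag{5}$$
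For $\lambda\ell\ge1$ we have
$$\|\Psi_{\lambda,\ell,s}\|_*^2\lesssim(1+|s|)\lambda^2\ell,\qquad \|\Psi_0\|_*^2\lesssim h^{-1},\qquad \|\varphi_h\|_*^2\lesssim h^{-3}.\tag{6}$$

## 3 Inversion of the Radon Transform with Missing Angles

Let $Q=[0,1]^2$. Let $\Omega\subset[0,\pi)$ be the measurable set of missing angles, with $|\Omega|\le\alpha$. Angles are taken modulo $\pi$, and an *arc* is an interval of length at most $\pi$.

The data space is $\mathcal H_\Omega=L^2(\Omega^c\times\mathbb R)$, with inner product $[\cdot,\cdot]$ and norm $\|\cdot\|_\Omega$. For $u\in L^2(Q)$, the Fourier slice theorem [16] gives
$$\|Ru\|_\Omega^2=\frac1{2\pi}\int_{\Omega^c}\int_{\mathbb R}|\hat u(re_\theta)|^2\,dr\,d\theta .\tag{7}$$
Here $dr\,d\theta=|\xi|^{-1}d\xi$ for $\xi=re_\theta$.

### 3.1 Continuation across the Missing Angles

Put $\bar\alpha=2\alpha/(\pi+\alpha_0)$ and $S_0=\tan\frac{\pi+\alpha_0}{4}\ge1$.

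**Lemma 3.1.** *There is $c_0>0$, depending only on $\alpha_0$ and not on $C_1$, with the following property. Let $J$ be an arc, $m=|\Omega\cap J|$, $r\in\mathbb R$, $u\in L^2(Q)$ and $F(\theta)=\hat u(re_\theta)$. Then*
$$\|F\|_{L^2(J)}\le M\,\|F\|_{L^2(J\setminus\Omega)}+h^{10}|J|^{1/2}\|u\|_2$$
*holds in each of the following cases:*

*(a) $m\le\bar\alpha|J|$ and $|r|m\le c_0L$, with $M=\varepsilon^{-1/100}$;*

*(b) $m\le L^{-3}|J|$ and $|r|m\le L^{-3}$, with $M=2$.*

**Proof.** We may assume that $m>0$ and $\|u\|_2=1$. The function $F$ is entire, and $|F(z)|\le\exp(\sqrt2|r|\sinh|\operatorname{Im}z|)$.

Let $I$ be an arc and $\varrho\ge1$. Let $\Pi$ be the Taylor polynomial of $F$ of degree $N$ at the midpoint of $I$. Cauchy's estimate on the disc of radius $\varrho|I|$ gives
$$\sup_I|F-\Pi|\le\eta:=e^{C_\varrho|r||I|}\varrho^{-N}.$$
Therefore an inequality $\|\Pi\|_{L^2(I)}\le M_0\|\Pi\|_{L^2(I\setminus\Omega)}$ implies
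$$\|F\|_{L^2(I)}\le M_0\|F\|_{L^2(I\setminus\Omega)}+(M_0+1)\eta\,|I|^{1/2}.$$
By Minkowski's inequality, it suffices to partition $J$ into arcs $I$ on which $M_0\le M$ and $(M_0+1)\eta\le h^{10}$.

(a) The Remez inequality [2, Theorem 5.1.1] states that, for measurable $E\subset I$,
$$\sup_I|\Pi|\le T_N(2|I|/|E|-1)\sup_E|\Pi|,$$
where $T_N$ is the Chebyshev polynomial.

Suppose that $|\Omega\cap I|\le\vartheta|I|$, with $0<\vartheta<1$. Let $E$ be the part of $I\setminus\Omega$ where $|\Pi|^2$ is at most $1/\vartheta$ times its mean over $I\setminus\Omega$. Then $|E|\ge(1-\vartheta)^2|I|$, so we can take
$$M_0=\frac{e^{\kappa N}}{\sqrt{\vartheta(1-\vartheta)}},\qquad \kappa=\kappa(\vartheta)=\operatorname{arccosh}\big(2(1-\vartheta)^{-2}-1\big).$$

Fix $\vartheta_1>0$ with $\kappa(\vartheta_1)\le10^{-4}$. Take $\vartheta=\vartheta_1$ if $\bar\alpha\le\vartheta_1$, and $\vartheta=2\alpha_0/(\pi+\alpha_0)$ otherwise. In both cases $m\le\vartheta|J|$. Hence $J$ can be divided into equal arcs $I$ with $m/\vartheta\le|I|\le2m/\vartheta$, and each of them satisfies $|\Omega\cap I|\le\vartheta|I|$.

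Set $N=\lfloor L/(200\kappa)\rfloor$ and $\varrho=e^{\kappa+2}$. Then $M_0\le\varepsilon^{-1/100}$. Since $|r||I|\le2c_0L/\vartheta$, a small enough $c_0$ ensures $C_\varrho|r||I|\le N$. This gives $(M_0+1)\eta\lesssim e^{-N}$.

In the first case $N\ge49L$. In the second case $e^{-N}\lesssim\varepsilon^c$ for some $c>0$, while $h\ge\vartheta_1/L$. In either case $(M_0+1)\eta\le h^{10}$.

(b) Divide $J$ into equal arcs with $L^3m\le|I|\le2L^3m$. Take $N=\lceil11L\rceil$ and $\varrho=e$. Since $|r||I|\le2$, we have $\eta\lesssim\varepsilon^{11}$. Expansion in Legendre polynomials gives $\sup_I|\Pi|^2\le(N+1)^2|I|^{-1}\|\Pi\|^2_{L^2(I)}$. Hence
$$\|\Pi\|^2_{L^2(I\cap\Omega)}\le(N+1)^2L^{-3}\|\Pi\|^2_{L^2(I)}\le\tfrac34\|\Pi\|^2_{L^2(I)},$$
and $M_0=2$ is admissible. ∎

From now on, $C_1=\max\{1,4S_0/c_0\}$.

### 3.2 Companion Functions

The next result provides a substitute for the vaguelettes of [7]. It is supported on the available angles.

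**Theorem 3.2.** *Let $\Psi$ be a real Schwartz function with $\|\Psi\|_*\le h^{-2}$. Suppose that its spectrum lies in $\{re_\theta:|r|\le r_0,\ \theta\in\bigcup_iJ_i\}$, where $r_0\le h^{-2}$ and the $J_i$ are non-overlapping arcs. Suppose that, with $r=r_0$, all the $J_i$ satisfy the same case of Lemma 3.1, and let $M$ be the corresponding constant. Then there is $U_\Psi\in\mathcal H_\Omega$ such that*
$$\|U_\Psi\|_\Omega\le M\|\Psi\|_*,\qquad \big|\langle u,\Psi\rangle-[Ru,U_\Psi]\big|\le h^7\|u\|_2\quad\text{for all }u\in L^2(Q).$$

**Proof.** Plancherel's formula, the Cauchy–Schwarz inequality, Lemma 3.1 and (7) give
$$|\langle u,\Psi\rangle|\le\frac{\|\Psi\|_*}{4\pi^2}\Big(\int_{|r|\le r_0}\sum_i\int_{J_i}|\hat u(re_\theta)|^2d\theta\,dr\Big)^{1/2}\le M\|\Psi\|_*\|Ru\|_\Omega+h^7\|u\|_2 .$$
By the Hahn–Banach theorem, the functional $(Ru,u)\mapsto\langle u,\Psi\rangle$ extends to $\mathcal H_\Omega\oplus L^2(Q)$ with the same bound. Let $U_\Psi$ represent its restriction to the first summand. ∎

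For definiteness we take the $U_\Psi$ of least norm satisfying the second inequality. This choice is a Borel function of $\Psi$.

Case (a) with $J=[0,\pi)$ applies whenever the spectrum lies in $|\xi|\le3/h$, because $\alpha\le\bar\alpha\pi$ and $3\alpha/h\le c_0L$. In particular, it applies to $\Psi_0$ and to the translates of $\varphi_h$.

## 4 Inversion of Noisy Incomplete Radon Data

We observe
$$Y=Rf+\varepsilon W\quad\text{on }\Omega^c\times\mathbb R.\tag{8}$$
Thus, for $U\in\mathcal H_\Omega$, the variable $[Y,U]$ is Gaussian with mean $[Rf,U]$ and variance $\varepsilon^2\|U\|_\Omega^2$. For $\Omega=\emptyset$ this is the model of [5], up to a constant factor in $\varepsilon$.

Let $\mathcal B(A)$ be the family of closures $B\subset Q$ of nonempty open sets with $C^2$ boundary such that every boundary point is touched by two open discs of radius $1/A$, one inside $B$ and one outside. Our class of images is
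$$\mathcal E(A)=\{f_0+f_1\chi_B:\ B\in\mathcal B(A),\ f_i\in C^2(\mathbb R^2),\ \operatorname{supp}f_i\subset Q,\ \|f_i\|_{C^2}\le1\},$$
where $\|f_i\|_{C^2}=\sum_{|\nu|\le2}\|D^\nu f_i\|_\infty$.

The sets in [5] are star-shaped, with a radius function $\rho$ whose second derivative is bounded. Such a set belongs to $\mathcal B(A)$, with $A$ depending only on that bound and on a positive lower bound for $\rho$. No lower bound for $\rho$ is stated in [5]. However, the estimates of [12] used there treat pieces of the edge as graphs with bounded second derivative. We do not claim uniformity as $\min\rho\to0$. On the other hand, our sets need not be star-shaped or connected.

We use the following standard properties of $B\in\mathcal B(A)$.

- Take coordinates whose $x_2$-axis makes a small angle with the outer normal at a boundary point. In a square of fixed size about that point, $B$ is a subgraph $\{x_2\le\gamma(x_1)\}$ with $|\gamma''|\lesssim1$.
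- The length of $\partial B$ is $O(1)$, and its $r$-neighbourhood has area $O(r)$ for $r\lesssim1$.
- The normal coordinates $(y,v)\mapsto y+v\,n(y)$, $y\in\partial B$, $|v|\le1/(2A)$, are injective and have Jacobian at most $2$.

### 4.1 Correction of a Pilot Image

We call $f,g\in\mathcal E(A)$ *close* if $\|P(f-g)\|_\infty\le2h^2$.

Let $g=g_0+g_1\chi_G\in\mathcal E(A)$, and let $K$ be a large constant, to be fixed in the Appendix. The significant part of the edge of $g$ is
$$\Gamma=\{y\in\partial G:\ |g_1(y)|\ge Kh\}.$$
Let $n(y)$ be the outer normal of $G$. For a measurable function $w:\Gamma\to[-h,h]$, define the layer
$$\Lambda_w\big(y+v\,n(y)\big)=g_1(y)\big(\mathbf 1_{v\le w(y)}-\mathbf 1_{v\le0}\big),\qquad y\in\Gamma,\ |v|\le h,$$
with $\Lambda_w=0$ elsewhere. Adding $\Lambda_w$ to $g$ moves the jump by $w$. We have
$$\|\Lambda_w-\Lambda_{\tilde w}\|_2^2\le2\int_\Gamma g_1(y)^2\,|w(y)-\tilde w(y)|\,dy.\tag{9}$$

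The next theorem, proved in the Appendix, says that a layer accounts for almost all of the error of a close pilot, and that its thickness can be measured linearly.

**Theorem 4.1.** *For every $g\in\mathcal E(A)$ there is a measurable family $U_y\in\mathcal H_\Omega$, $y\in\Gamma$, with the following property. For every $f\in\mathcal E(A)$ close to $g$, there is a measurable $w:\Gamma\to[-h,h]$ such that:*

*(1) the error outside the layer satisfies $\|f-g-\Lambda_w\|_2^2\lesssim h^3$;*

*(2) the bias satisfies $\big|[R(f-g),U_y]-g_1(y)w(y)\big|\lesssim h^3/|g_1(y)|$ on $\Gamma$;*

*(3) the noise satisfies $\varepsilon\|U_y\|_\Omega\lesssim h^3$ on $\Gamma$.*

### 4.2 Estimation Rate

We can now prove the main result.

**Theorem 4.2.** *Let $A>0$ and $0<\alpha_0<\pi$. There are $C,\varepsilon_0>0$ with the following property. For all $\varepsilon\le\varepsilon_0$, all $0\le\alpha\le\alpha_0$ and every measurable $\Omega\subset[0,\pi)$ with $|\Omega|\le\alpha$, there is an estimator $\tilde f$ based on (8) such that*
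$$\sup_{f\in\mathcal E(A)}\mathbb E\|\tilde f-f\|_2^2\le C\left[\Big(\frac{\varepsilon^2}{\log(1/\varepsilon)}\Big)^{2/5}+\Big(\frac{\alpha}{\log(1/\varepsilon)}\Big)^{3}\right].$$

**Proof.** Generate an independent white noise $W'$. The observations $Y^\pm=Y\pm\varepsilon W'$ are independent, and follow (8) with noise level $\sqrt2\,\varepsilon$. By Jensen's inequality, averaging the final estimator over $W'$ does not increase its risk.

*The pilot.* Let $X=h^4\mathbb Z^2\cap[-1,2]^2$. For $x\in X$, estimate $Pf(x)$ by
$$Z_x=[Y^+,U_{\varphi_h(x-\cdot)}].$$
By Theorem 3.2 and (6), the bias is $O(h^7)$ and the standard deviation is $O(\varepsilon^{0.99}h^{-3/2})$. The latter is $O(\varepsilon^{0.04}h^2)$, because $h\ge\varepsilon^{0.27}$. Since $\#X\lesssim h^{-8}$, the event
$$\max_{x\in X}|Z_x-Pf(x)|\le h^2/2\tag{10}$$
has probability at least $1-\varepsilon$.

Fix a sequence which is $L^2$-dense in $\mathcal E(A)$. Let $g$ be its first term satisfying $\max_X|Z_x-Pg(x)|\le h^2$, or its first term if none does.

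On the event (10) such a term exists, and $|P(f-g)|\le\frac32h^2$ on $X$. The function $P(f-g)$ has gradient $O(1/h)$, and it is $O(h^3)$ outside $[-1,2]^2$. Hence $f$ and $g$ are close on this event.

*The correction.* For $y\in\Gamma$, let $\tilde w(y)$ be the point of $[-h,h]$ nearest to
$$[Y^--Rg,U_y]/g_1(y),$$
and set $\tilde f=g+\Lambda_{\tilde w}$.

Condition on $Y^+$ and assume (10). Parts (2) and (3) of Theorem 4.1, together with $|g_1|\le1$, give
$$g_1(y)^2\;\mathbb E\big(|\tilde w(y)-w(y)|\ \big|\ Y^+\big)\lesssim h^3,\qquad y\in\Gamma .$$
By part (1) and (9), the conditional risk is $O(h^3)$.

In all cases $|\tilde f|\le3$ and $\tilde f$ is supported in $[-1,2]^2$. The complement of (10) therefore contributes $O(\varepsilon)=O(h^3)$. The result follows from (3). ∎

Neither term can be improved, and the second one is out of reach of linear methods.

**Theorem 4.3.** *There are absolute constants $A_0,c,\varepsilon_0>0$ with the following property. Let $A\ge A_0$ and $\varepsilon\le\varepsilon_0$, and let $\Omega$ contain an arc of length $\alpha\in[0,\pi)$. Then every estimator based on (8) satisfies*
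$$\sup_{f\in\mathcal E(A)}\mathbb E\|\tilde f-f\|_2^2\ge c\big[(\varepsilon^2/L)^{2/5}+(\alpha/L)^3\big].$$
*For a linear estimator, the left side is also at least $c\,\alpha/L$.*

The proof is in the Appendix. It uses only star-shaped sets.

## 5 Corrupted Projections

Theorem 4.2 also allows us to treat faulty projections whose angles are not known. Suppose that we observe
$$Y=Rf+z+\varepsilon W\quad\text{on }[0,\pi)\times\mathbb R .$$
Here $z\in L^2$ is unknown and may be arbitrarily large. It vanishes for $\theta$ outside an unknown union of at most $k$ arcs of total length at most $\alpha$.

**Theorem 5.1.** *Let $\alpha\le\alpha_0<\pi/2$ and $1\le k\le1/\varepsilon$ be known. For small $\varepsilon$ there is an estimator such that, uniformly in $f\in\mathcal E(A)$ and in $z$,*
$$\mathbb E\|\tilde f-f\|_2^2\lesssim(k\varepsilon^2)^{2/5}+(\alpha/L)^3 .$$

**Proof.** Fix a grid of angles with mesh between $\varepsilon^2/2$ and $\varepsilon^2$. Let $\mathcal O$ be the family of unions of at most $k$ arcs with endpoints on the grid and total length at most $\alpha+2\varepsilon$. Then $\log\#\mathcal O\lesssim kL$, and some $\Omega_*\in\mathcal O$ contains all the faulty angles.

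We use the median device of Nemirovsky and Yudin [17]. By adding auxiliary noise, split $Y$ into $n=\lceil C'kL\rceil$ independent observations with the same mean and noise level $\varepsilon\sqrt n$. Note that $\log(1/(\varepsilon\sqrt n))\asymp L$.

For $\Omega_1,\Omega_2\in\mathcal O$, discard the angles in $\Omega_1\cup\Omega_2$, whose measure is bounded away from $\pi$. Apply Theorem 4.2 to each of the $n$ observations. Let $\Delta^2$ be a large multiple of the claimed bound. Let $F(\Omega_1,\Omega_2)$ be the first of the $n$ estimates which lies within $2\Delta$ of more than half of them, or $0$ if there is none.

If $\Omega_*\subset\Omega_1\cup\Omega_2$, each estimate is within $\Delta$ of $f$ with probability at least $3/4$. By Hoeffding's inequality, $\|F(\Omega_1,\Omega_2)-f\|_2\le3\Delta$ with probability at least $1-e^{-n/8}$. For $C'$ large, this holds for all such pairs at once with probability at least $1-\varepsilon$.

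Choose $\Omega_1$ such that
$$\|F(\Omega_1,\Omega_1)-F(\Omega_1,\Omega_2)\|_2\le6\Delta\quad\text{for all }\Omega_2\in\mathcal O,$$
and put $\tilde f=F(\Omega_1,\Omega_1)$. If there is no such set, put $\tilde f=0$.

On the event above, $\Omega_*$ is an admissible choice of $\Omega_1$. Whichever admissible set is chosen, taking $\Omega_2=\Omega_*$ gives $\|\tilde f-f\|_2\le9\Delta$. Off that event the loss is bounded. ∎

Since $z$ may cancel $Rf$ on an arc, the lower bound of Theorem 4.3 applies to this model too. Thus the second term is sharp, and the first is within a factor $(kL)^{2/5}$ of the lower bound.

## 6 Appendix. Proofs from Section 4

Until the proof of Theorem 4.3, $f=f_0+f_1\chi_B$ and $g=g_0+g_1\chi_G$ are close, and $u=f-g$.

For $y\in\Gamma$, we use coordinates with origin $y$ in which $e_2=(0,1)$ is the outer normal of $G$. We put
$$b=g_1(y),\qquad \mu=h/|b|,\qquad\text{so that}\quad h\le\mu\le1/K .$$
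The triple $(f_0+f_1,-f_1,B^c)$ also represents $f$. We use it in place of $(f_0,f_1,B)$ when $f_1(y)b<0$. With either representation,
$$u=(f_0-g_0)+(f_1-g_1)\chi_G+f_1(\chi_B-\chi_G).\tag{11}$$
Null sets are ignored. The constants in the next two lemmas do not depend on $K$, once $K$ is large.

**Lemma 6.1.** *We have $|f_1(y)-b|\lesssim h$. In a square of fixed size about $y$,*
$$G=\{x_2\le\gamma_0(x_1)\},\qquad B=\{x_2\le\gamma_1(x_1)\},$$
*where $|\gamma_i''|\lesssim1$, $\gamma_0(0)=\gamma_0'(0)=0$, $|\gamma_1(0)|\lesssim\mu h$ and $|\gamma_1'(0)|\lesssim\mu$.*

**Proof.** Let $z$ be a point of $\partial B$ nearest to $0$, and let $n$ be the outer normal of $B$ there. Then $z=hd\,n$ for some $d\in\mathbb R$. Put $H=\{x\cdot n\le hd\}$.

For every $r>0$, the part of $B\triangle H$ in the disc $|x|<r$ has area $O(r^3)$. Indeed, it is empty if $r\le|z|$. Otherwise it lies within $2r$ of $z$ and outside the two tangent discs at $z$.

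Also, $|f(x)-f_0(0)-f_1(0)\chi_H(x)|\lesssim|x|+\chi_{B\triangle H}(x)$. Hence, for a fixed Schwartz function $\psi$ with integral zero,
$$\langle f,\psi_h\rangle=f_1(0)\int_{x\cdot n\le d}\psi+O(h).$$
The same formula holds for $g$, with $(b,e_2,0)$ in place of $(f_1(0),n,d)$. If the spectrum of $\psi$ lies in the unit disc, then $\langle u,\psi_h\rangle=\langle Pu,\psi_h\rangle=O(h^2)$.

Let $\phi$ be the multiple of $\varphi(\cdot/2)$ whose line integrals $\Phi(d)=\int_{x\cdot n=d}\phi$ satisfy $\Phi(0)=1$. Take for $\psi$ the components of $\nabla\phi$, and then $\operatorname{div}(x\phi)$. The divergence theorem gives
$$f_1(0)\Phi(d)\,n=b\,e_2+O(h),\qquad f_1(0)\Phi(d)\,d=O(h).$$

For $K$ large, the first relation gives $|f_1(0)\Phi(d)|\ge|b|/2$, and the second then gives $|d|\lesssim\mu$. Therefore $\Phi(d)=1+O(\mu)$ and $f_1(0)n=be_2+O(h)$.

Since $f_1(0)b\ge0$, we obtain $f_1(0)=b+O(h)$ and $n=e_2+O(\mu)$. As $|z|\lesssim\mu h$, the graph property at $z$ completes the proof. ∎

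We define
$$w(y)=\gamma_1(0),\qquad q=b(\gamma_1-\gamma_0).$$
For $K$ large, $|w|\le h$. The function $w$ is the signed distance from $y$ to $\partial B$ along $n(y)$, so it is measurable. We continue $q$ affinely to all of $\mathbb R$. Then $q(0)=bw(y)$ and $|q''|\lesssim|b|$.

The next lemma shows that a sheared test function measures a one-dimensional wavelet coefficient of $q$, whatever its shear is.

**Lemma 6.2.** *We have*
$$\Big|\langle u,\Psi_0\rangle-\int h^{-1}\psi_0(\tau/h)\,q(\tau)\,d\tau\Big|\lesssim\mu h^2.\tag{12}$$
*Moreover, there is $c_1>0$ with the following property. If $h^{-1}\le\lambda\le h^{-2}$, $h\le\ell\le h^{1/2}$, $1\le S\le\min\{h^{-1/8},c_1/\mu\}$ and $|s|\le S$, then*
$$\Big|\langle u,\Psi_{\lambda,\ell,s}\rangle-\int\lambda\psi_1(\lambda\tau)\,q(\tau)\,d\tau\Big|\lesssim\frac{\ell}{\lambda^2}+\frac{S\mu h}{\lambda}.\tag{13}$$

**Proof.** Use the area-preserving coordinates $\tau=x_1+sx_2$, $v=x_2$. Put $\sigma=h^{1/3}$ and $p=1+|\tau|/h$.

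We have $\lambda\sigma\ge h^{-2/3}$ and $\sigma/\ell\ge h^{-1/6}$, and the $\psi_i$ are Schwartz functions. Restricting the integrals in the statement, or the moments of the $\psi_i$, to the box $|\tau|,|v|\le\sigma$ therefore costs $O(h^{10})$. We ignore these errors.

*The edges in the new coordinates.* The box lies in the strip $|x_1|\le4S\sigma$. In this strip $|s\gamma_i'|\lesssim S\mu+S^2\sigma$. For $c_1$ small we thus have $|s\gamma_i'|\le1/2$, and also $|s\gamma_i(0)|\le h$.

Hence, for $|\tau|\le\sigma$, the equation $z+s\gamma_i(z)=\tau$ has a unique solution $z_i$ in the strip. It satisfies $|z_i|\le2hp$, and $|z_0|\le2|\tau|$. Within the box,
$$G=\{v\le\tilde\gamma_0(\tau)\},\qquad B=\{v\le\tilde\gamma_1(\tau)\},\qquad\text{where }\tilde\gamma_i(\tau)=\gamma_i(z_i)\in(-\sigma,\sigma).$$
We have $\tilde\gamma_i'(\tau)=\gamma_i'(z_i)/(1+s\gamma_i'(z_i))$ and $|z_i-\tau|\le S|\tilde\gamma_i(\tau)|$. Lemma 6.1 and $h\le\mu$ now give
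$$|\tilde\gamma_0|\lesssim\tau^2,\qquad|\tilde\gamma_i|\lesssim\mu hp^2,\qquad|\tilde\gamma_i'|\lesssim\mu p,\qquad|\tilde\gamma_i'(\tau)-\gamma_i'(\tau)|\lesssim S\mu^2p^2.\tag{14}$$

Put $F(\tau,v)=f_1(\tau-sv,v)\,\psi_2(v/\ell)$. Recall that $S\mu\le c_1$, $|b|\mu=h$ and $\ell\ge h$. For $|v|\lesssim\mu hp^2$ we obtain
$$|f_1-g_1|+|F-b|\lesssim h+|\tau|+S|v|+|b||v|/\ell\lesssim hp^2.\tag{15}$$

*Integration across the edge.* By (11), $\int_{-\sigma}^\sigma u\,\psi_2(v/\ell)\,dv=I_1+I_2+I_3$, where
$$I_1(\tau)=\int_{-\sigma}^{\sigma}(f_0-g_0)\,\psi_2(v/\ell)\,dv+\int_{-\sigma}^{0}(f_1-g_1)\,\psi_2(v/\ell)\,dv,$$
$$I_2(\tau)=\int_0^{\tilde\gamma_0(\tau)}(f_1-g_1)\,\psi_2(v/\ell)\,dv,\qquad I_3(\tau)=\int_{\tilde\gamma_0(\tau)}^{\tilde\gamma_1(\tau)}F(\tau,v)\,dv .$$
Differentiation in $\tau$ at fixed $v$ is differentiation in $x_1$, so $|I_1''|\lesssim\ell$. By (14) and (15), $|I_2|\lesssim h\tau^2p^2$. The same estimates give
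$$|I_3'-q'|\le\sum_{i=0,1}\Big(|\tilde\gamma_i'|\,|F(\tau,\tilde\gamma_i)-b|+|b|\,|\tilde\gamma_i'-\gamma_i'|\Big)+\Big|\int_{\tilde\gamma_0}^{\tilde\gamma_1}\partial_\tau F\,dv\Big|\lesssim S\mu hp^3 .$$

Now integrate against $\lambda\psi_1(\lambda\tau)$, which annihilates affine functions, and use $p\le1+\lambda|\tau|$. The functions $I_1$, $I_2$ and $I_3-q$ contribute $O(\ell\lambda^{-2})$, $O(h\lambda^{-2})$ and $O(S\mu h/\lambda)$ respectively. This proves (13).

For (12), take $s=0$ and $\ell=h$, so that $\tilde\gamma_i=\gamma_i$. Taylor's formula in $v$ and the one-sided moment conditions (4) give $|I_1|\lesssim h^3$. By (14) and (15), $|I_2|+|I_3-q|\lesssim\mu h^2p^4$. Integration against $h^{-1}\psi_0(\tau/h)$ gives (12). ∎

We now fix $K\ge S_0/c_1$, large compared with the constants of Lemma 6.1.

**Proof of Theorem 4.1(1).** Put $u^\sharp=u-\Lambda_w$. We first show that $u^\sharp$ has oscillation $O(h)$ on every disc $D$ of radius $h$. Let $3D$ be the concentric disc of radius $3h$.

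Suppose that some $y_0\in\partial G\cap3D$ has $|g_1(y_0)|\ge2Kh$. For $x\in D$, the nearest point $y\in\partial G$ is within $8h$ of $y_0$, so it belongs to $\Gamma$. By Lemma 6.1 and the Lipschitz bounds, $f_1g_1$ has the same sign at $y$ as at $y_0$. Thus one representation of $f$ serves for all $x\in D$. By (11) and Lemma 6.1,
$$u^\sharp(x)=(f_0-g_0)(x)+(f_1-g_1)(x)\chi_G(x)+\big(f_1(x)-g_1(y)\big)(\chi_B-\chi_G)(x)=(f_0-g_0)(x)+O(h).$$

Suppose instead that $|g_1|<2Kh$ on $\partial G\cap3D$. Then $g$ and $\Lambda_w$ have oscillation $O(h)$ on $D$. If some $z\in\partial B\cap D$ had $|f_1(z)|\ge4Kh$, we could apply Lemma 6.1 with $f$ and $g$ exchanged. It would give a point of $\partial G$ within $h$ of $z$ at which $|g_1|\ge2Kh$, a contradiction. So $f$ also has oscillation $O(h)$ on $D$.

It follows that
$$|u^\sharp(x)-u^\sharp(x')|\lesssim h+|x-x'|.$$

Let $d(x)$ be the distance from $x$ to $\partial B\cup\partial G$. If $d(x)\le2h$, the last bound gives $|u^\sharp-Pu^\sharp|(x)\lesssim h$. If $d(x)>2h$, compare $u^\sharp$ with its affine Taylor polynomial at $x$. The difference is $O(|x'-x|^2)$ for $|x'-x|<d(x)/2$, and $O(|x'-x|)$ elsewhere. In both cases,
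$$|u^\sharp-Pu^\sharp|\lesssim h^2+h(1+d/h)^{-1}.$$

Next, $|g_1w|\lesssim h^2$ on $\Gamma$ by Lemma 6.1. So $|\Lambda_w|$ has integral $O(h^3)$ over each disc of radius $h$, and it vanishes where $d>h$. Hence $|P\Lambda_w|\lesssim h(1+d/h)^{-1}$.

Since $|Pu|\le2h^2$, we conclude that
$$|u^\sharp|\lesssim h^2+h(1+d/h)^{-1}.$$
The function $u^\sharp$ is supported in $[-1,2]^2$, where the set $\{d\le r\}$ has area $O(r)$. Therefore $\|u^\sharp\|_2^2\lesssim h^3$. ∎

**Proof of Theorem 4.1(2) and (3).** Fix $y\in\Gamma$. Consider the scales $\lambda_j=2^j/h$ with $j\ge1$ and $\lambda_j\le h^{-3/2}$. We call a scale *fine* if $h\le\varepsilon^{0.24}$ and $\lambda_j>h^{-9/8}$, and *coarse* otherwise.

If $|b|<h^{1/2}$, we drop the fine scales. Let $j_*$ be the last index retained. For each $j\le j_*$ we choose a test function $\Psi_j$. The choice will not depend on $f$.

*Coarse scales.* The directions with $|\xi_2/\xi_1|\le S_0$ form an arc of length $(\pi+\alpha_0)/2>1$. Divide it into $2^j$ equal arcs, and let $J$ be the first of them with
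$$|\Omega\cap J|\le2^{-j}\alpha=\bar\alpha|J|.$$
The slopes $\xi_2/\xi_1$ of the directions in $J$ fill an interval of length at least $2^{-j}$. Let $s$ be its midpoint, and put $\Psi_j=\Psi_{\lambda_j,4h,s}$.

By (5), the spectrum of $\Psi_j$ has directions in $J$ and radius at most $r_0=4S_0\lambda_j$. Moreover,
$$r_0|\Omega\cap J|\le4S_0\alpha/h\le c_0L.$$
So Theorem 3.2 applies in case (a). By (6),
$$\varepsilon\|U_{\Psi_j}\|_\Omega\lesssim\varepsilon^{0.99}\lambda_jh^{1/2}.$$
This also holds for $j=0$, with $\lambda_0=1/h$.

We sum these bounds over $j=0$ and the coarse scales. If $h>\varepsilon^{0.24}$, the sum is $O(\varepsilon^{0.99}/h)=O(h^3)$. Otherwise it is $O(\varepsilon^{0.99}h^{-5/8})$, which is $O(h^3)$ because $h\ge\varepsilon^{0.27}$.

*Fine scales.* Here we average over many shears. Put $\lambda=\lambda_j$, $\ell=h^{3/4}$ and $S=h^{-1/8}$. Since $\mu\le h^{1/2}$, Lemma 6.2 applies with these parameters.

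Let $s_i$ run over the multiples of $4/(\lambda\ell)$ in $[1,S]$. By (5), the spectra of the functions $\Psi_{\lambda,\ell,s_i}$ have radius $O(\lambda S)$. Their directions lie in non-overlapping arcs $J_i$ with
$$|J_i|\gtrsim(\lambda\ell S^2)^{-1}\ge(\lambda S)^{-1}.$$
Keep the indices $i$ for which $|\Omega\cap J_i|\le L^{-4}/(\lambda S)$. These arcs satisfy case (b) of Lemma 3.1.

Since $\alpha\le Lh$, the number of discarded indices is at most
$$\alpha L^4\lambda S\le L^5h^{1/8}\lambda\ell\le\lambda\ell.$$
The sum of $1/s_i$ over all indices is of order $\lambda\ell\log S\asymp\lambda\ell L$. Therefore
$$\Sigma:=\sum_{i\text{ kept}}1/s_i\gtrsim\lambda\ell L .$$

Define the convex combination
$$\Psi_j=\Sigma^{-1}\sum_{i\text{ kept}}s_i^{-1}\Psi_{\lambda,\ell,s_i}.$$
Its terms have non-overlapping spectra, so (6) gives $\|\Psi_j\|_*^2\lesssim\lambda^2\ell/\Sigma\lesssim\lambda_j/L$. By Theorem 3.2 with $M=2$,
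$$\sum_{j\text{ fine}}\varepsilon\|U_{\Psi_j}\|_\Omega\lesssim\varepsilon L^{-1/2}h^{-3/4}\le h^3 .$$
The last step uses $h^{15/4}\ge\varepsilon L^{-1/2}$, which follows from (3).

*Conclusion.* Put $U_y=\sum_{j=0}^{j_*}U_{\Psi_j}$. All the choices made are Borel in $y$. The two noise bounds prove (3) of the theorem.

For (2), note that
$$\lambda_j\psi_1(\lambda_j\tau)=\lambda_j\psi_0(\lambda_j\tau)-\lambda_{j-1}\psi_0(\lambda_{j-1}\tau).$$
So the main terms in (12) and (13) telescope to
$$\int\lambda_{j_*}\psi_0(\lambda_{j_*}\tau)\,q(\tau)\,d\tau=b\,w(y)+O(|b|\lambda_{j_*}^{-2}).$$
There are four kinds of error.

- If no scale was dropped, the last remainder is $O(h^3)$. Otherwise it is $O(|b|h^{9/4})$ with $|b|<h^{1/2}$, hence $O(\mu h^2)$.
- The errors in (12) and in (13) at the coarse scales sum to $O(h^3+\mu h^2)$.
- The errors in (13) at the fine scales sum to $O(\ell h^{9/4}+S\mu h^{17/8})=O(h^3+\mu h^2)$.
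- Replacing each $\langle u,\Psi_j\rangle$ by $[Ru,U_{\Psi_j}]$ costs $O(h^7\log(1/h))$ in total.

Since $h^3\le\mu h^2=h^3/|b|$, this proves (2). ∎

**Proof of Theorem 4.3.** We use Assouad's lemma [19, Chapter 2] in the following form. Suppose that a class contains $f_*+\sum_{k=1}^n\omega_ku_k$ for all $\omega\in\{0,1\}^n$, where the $u_k$ are orthogonal and $\|Ru_k\|_\Omega\lesssim\varepsilon$. Then its minimax risk is at least a constant times $\sum_k\|u_k\|_2^2$.

We place the origin at the centre of $Q$. All constants in this proof are absolute.

(I) *The first term.* This is the argument of [4], which we repeat to check that it stays within our class.

Let $n=\lceil(L/\varepsilon^2)^{1/5}\rceil$. Fix a nonzero $\beta\in C_c^\infty(0,2\pi)$ with $0\le\beta\le1$. Consider the star-shaped sets with radius functions
$$\rho_\omega(\phi)=\tfrac14+n^{-2}\sum_{k=1}^{n}\omega_k\,\beta\big(n\phi-2\pi(k-1)\big).$$
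They belong to $\mathcal B(A_0)$ for an absolute constant $A_0$. Take $f_0=0$, and take $f_1$ equal to a small positive constant on $|x|\le1/3$.

The resulting $u_k$ are nonnegative and have disjoint supports, with $\|u_k\|_2^2\asymp n^{-3}$. They are rotations of one another, and lie in an annulus of width $n^{-2}$.

A line at distance $t$ from the origin meets this annulus in length $O\big(n^{-2}(n^{-2}+|t-\frac14|)^{-1/2}\big)$. Since $\sum_k(Ru_k)^2\le(\sum_kRu_k)^2$, rotational symmetry gives
$$\|Ru_k\|_\Omega^2\le\|Ru_k\|_2^2\lesssim n^{-5}\log n\lesssim\varepsilon^2.$$
The minimax risk is therefore at least $cn^{-2}\asymp(\varepsilon^2/L)^{2/5}$.

(II) *Nearly invisible functions.* Let $\alpha>0$. Rotate the coordinates so that $e_2$ is the middle direction of the missing arc.

Put $a=1/50$ and $N=\lceil2L\rceil$. Fix $\zeta_0\in C_c^\infty(-\frac32a,\frac32a)$ equal to $1$ on $[-a,a]$. Let $\zeta$ be the convolution of $\zeta_0$ with $N$ copies of the uniform density on $[-\frac a{2N},\frac a{2N}]$. This is the Ehrenpreis cutoff; see [14, Chapter I].

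The function $\zeta$ equals $1$ on $[-\frac a2,\frac a2]$ and is supported in $[-2a,2a]$. Its $C^2$ norm is bounded independently of $N$, and
$$|\hat\zeta(\eta)|\le|\hat\zeta_0(\eta)|\min\{1,(2N/(a|\eta|))^N\}.$$
Hence $Z(x)=\zeta(x_1)\zeta(x_2)$ satisfies
$$|\hat Z(\xi)|\le\varepsilon^2|\hat\zeta_0(\xi_1)\hat\zeta_0(\xi_2)|\qquad\text{for }|\xi|\ge10N/a .$$

Set $\delta=a\sin(\alpha/2)/(10N)\asymp\alpha/L$. Let $V\in L^2(\mathbb R)$ have norm $O(1)$, with $\hat V=0$ on $[-1/\delta,1/\delta]$. For $u(x)=Z(x)V(x_2)$ we have
$$\hat u(\xi)=\frac1{2\pi}\int_{|\eta|\ge1/\delta}\hat V(\eta)\,\hat Z(\xi-\eta e_2)\,d\eta .$$
If the direction of $\xi$ is observed, then $|\xi-\eta e_2|\ge|\eta|\sin(\alpha/2)\ge10N/a$. For such $\xi$,
$$|\hat u(\xi)|\le\varepsilon^2|\hat\zeta_0(\xi_1)|\,(|\hat V|*|\hat\zeta_0|)(\xi_2).$$
The right side is $O(\varepsilon^2)$ in both $L^2$ and $L^\infty$. By (7),
$$\|Ru\|_\Omega\lesssim\varepsilon^2.\tag{16}$$

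(III) *The second term.* Fix a smooth convex set in $|x|\le1/4$ which agrees with $\{x_2\le0\}$ on $[-4a,4a]^2$. Enlarge $A_0$ so that this set belongs to $\mathcal B(A_0)$.

For a small constant $c'$, the functions $c'Z\,\mathbf 1_{x_2\le\tau}$ belong to $\mathcal E(A)$ for all real $\tau$. For $|\tau|\le2a$ this follows by translating the convex set. For the other values of $\tau$ the function is $0$ or $c'Z$.

Let $k_\delta=\delta^{-1}\psi_0(\cdot/\delta)$, $\chi=\mathbf 1_{(0,\delta^3]}$ and $V=\chi-k_\delta*\chi$. Then $\hat V=0$ on $[-1/\delta,1/\delta]$. The function $k_\delta*\chi$ has $C^2$ norm $O(1)$ and squared $L^2$ norm $O(\delta^5)$. After decreasing $c'$ if necessary, both
$$c'Z\,\mathbf 1_{x_2\le\delta^3}\qquad\text{and}\qquad c'Z\cdot(k_\delta*\chi)(x_2)+c'Z\,\mathbf 1_{x_2\le0}$$
belong to $\mathcal E(A)$. Their difference is $c'ZV$, whose squared norm is of order $\delta^3$. By (16) and Assouad's lemma with $n=1$, the minimax risk is at least $c(\alpha/L)^3$.

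(IV) *Linear estimators.* Take instead $\chi=\mathbf 1_{(-\infty,0]}$ and $V=\chi-k_\delta*\chi$. Then $V=V_1(\cdot/\delta)$, where $V_1=\chi-\psi_0*\chi$ is nonzero and rapidly decreasing, and $\hat V_1=0$ on $[-1,1]$. Thus $\|ZV\|_2^2\asymp\delta$, and (16) holds.

The function $ZV$ is an integral of the functions $Z\,\mathbf 1_{x_2\le\tau}$ against a signed measure of total variation at most $1+\|\psi_0\|_1$. Since $\mathcal E(A)$ is symmetric, its closed convex hull contains $0$ and a fixed multiple of $ZV$. The minimax risk over that hull is therefore at least $c\delta$.

The risk of a linear estimator is a convex continuous function of $f$. Its supremum over the hull thus equals its supremum over $\mathcal E(A)$, which proves the last assertion. ∎
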